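# A Short Proof of the Equivalence Criterion for Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two directed acyclic graphs (dags) generate the same probability distributions exactly when they have the same links and the same uncoupled head-to-head nodes. This paper gives a short, self-contained proof of this theorem of Verma and Pearl. The product that defines a causal model is split into factors indexed by sets of variables, and a three-sentence argument shows that the criterion determines which sets occur. A parity distribution gives the converse. The proof uses no paths, no d-separation and no sequence of intermediate graphs. For models with hidden variables, the criterion originally proposed is known to fail; a short proof of its corrected form is also given.

## 1 Introduction

A dag serves as a causal model by specifying the variables on which each variable may directly depend. Different dags can account for exactly the same observations, and any method that infers structure from data must know when this happens.

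Formally, let $U$ be a set of $n$ variables, each with at least two values. The ranges are finite until Corollary 1, which removes this restriction. Write $pa(v)$ for the parents of $v$ in a dag $D$ over $U$. We say that $D$ *generates* a distribution $P$ if there are conditional probability tables $\theta_v$ with $P(x)=\prod_v \theta_v(x_v\mid x_{pa(v)})$. Two dags are *equivalent* if they generate the same distributions.

A configuration $a\to c\leftarrow b$ with $a$ and $b$ non-adjacent is an *uncoupled head-to-head node*. The *pattern* of a dag consists of these configurations together with its links, taken without direction. The main theorem of [Verma and Pearl 90], their Theorem 1, says that equivalence is the same as equality of patterns.

$$a\to b\to c\qquad\qquad a\leftarrow b\to c\qquad\qquad a\to b\leftarrow c$$

Figure 1: The first two models have the same factors.

The models of Figure 1 show the idea of the present proof. For single variables and pairs put $\phi(a)=P(a)$, $\phi(ab)=P(ab)/(P(a)P(b))$, and so on. The products belonging to the first two models become

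$$P(a)P(b|a)P(c|b)=\phi(a)\cdot\phi(b)\phi(ab)\cdot\phi(c)\phi(bc),$$

$$P(b)P(a|b)P(c|b)=\phi(b)\cdot\phi(a)\phi(ab)\cdot\phi(c)\phi(bc).$$

The same five factors occur in both, and the arrows only decide how they are grouped. The third model also allows an interaction among all three variables. For instance, it can make $b$ the sum modulo 2 of two independent fair bits $a$ and $c$, which the other two cannot.

Earlier proofs compare paths or transform one graph into the other. [Verma and Pearl 90] outline an argument based on two lemmas about d-separation and an induction on active paths. [Frydenberg 90] obtains the result in the wider setting of chain graphs. The simplest proof I know of reverses *covered* links, that is, links $a\to b$ with $pa(b)=pa(a)\cup\{a\}$ [Chickering 95], [Kočka et al 01]. It has to find a covered link on which the two dags disagree, show that reversing it preserves acyclicity and the pattern, show that reversing it preserves the model, and iterate. The converse is then drawn from separate lemmas on d-separation. The proof below needs none of these steps.

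The closest earlier work is [Hemmecke et al 10]. The indicator function of the sets used below is their *characteristic imset*, and Lemma 2 is a multiplicative form of their Möbius transformation; see also [Andrews et al 22] for factorizations of this kind. Hemmecke et al. take the equivalence theorem as known and use it to conclude that the pattern determines the imset (their Corollary 3.8). Their Lemma 3.9, a recursion proved by choosing a childless node, would also give this by induction. Here the same choice gives it in one step, and the equivalence theorem is obtained as a consequence.

Section 2 contains the whole proof of the main theorem. Section 3, which is not needed for it, treats embedded models, in which some variables are hidden. Section 4 notes consequences for choosing a model from data.

## 2 Headed Sets of Causal Models

The *family* of a node $v$ is $fa(v)=pa(v)\cup\{v\}$. Juxtaposition denotes union, so that $ab$ stands for $\{a,b\}$.

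**Definition 1** *(Headed Set) A node $v$ heads a set $S$ in $D$ if $v\in S\subseteq fa(v)$. The collection of sets that have a head in $D$ is denoted $\mathcal H(D)$.*

A set has at most one head, since two heads would be parents of each other. The first lemma is all the graph theory that the proof requires.

**Lemma 1** *Two dags $D$ and $E$ have the same pattern if and only if $\mathcal H(D)=\mathcal H(E)$.*

**Proof:** Suppose the patterns agree, let $v$ head $S$ in $D$, and choose $w\in S$ that has no child in $S$ in the dag $E$. If some $u\in S-w$ were not adjacent to $w$, then neither $u$ nor $w$ could be $v$, so $u\to v\leftarrow w$ would be an uncoupled head-to-head node of $D$, hence of $E$, contrary to the choice of $w$. Thus every $u\in S-w$ is adjacent to $w$ and is not its child in $E$, so $w$ heads $S$ in $E$.

The reverse inclusion is symmetric. For the converse, $a$ and $b$ are adjacent exactly when $ab$ is headed; and if they are not adjacent, then $a\to c\leftarrow b$ holds exactly when $abc$ is headed. □

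The second lemma carries out, for any dag, the regrouping seen in Figure 1.

**Lemma 2** *Let $f$ be a positive function on the subsets of $U$. The product $\prod_v f(fa(v))/f(pa(v))$ depends on the dag $D$ only through $\mathcal H(D)$.*

**Proof:** Define positive numbers $\phi(A)$, in order of increasing $|A|$, by requiring $f(A)=\prod_{S\subseteq A}\phi(S)$. They do not depend on $D$. The subsets of $fa(v)$ that are not subsets of $pa(v)$ are the sets headed by $v$. Since no set has two heads,

$$\prod_v\frac{f(fa(v))}{f(pa(v))}=\prod_v\ \prod_{S\text{ headed by }v}\phi(S)=\prod_{S\in\mathcal H(D)}\phi(S).\qquad\square$$

To apply the lemma, recall that $D$ generates $P$ if and only if

$$P(x)=\prod_v P(x_v\mid x_{pa(v)})\quad\text{whenever }P(x)>0.\tag{$*$}$$

Indeed, if $D$ generates $P$, then summing out the variables that follow $v$ in a causal order shows that $\theta_v$ is the conditional distribution of $v$ given its parents. If $(*)$ holds, fill in the undefined conditionals arbitrarily. Their product is a distribution that agrees with $P$ on a set of $P$-probability one, and therefore equals $P$.

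**Theorem 1** *Two dags $D$ and $E$ are equivalent exactly when they have the same pattern.*

**Proof:** Suppose the patterns agree. Given $P$ and $x$ with $P(x)>0$, the marginals $f(A)=P(x_A)$ are all positive. By Lemmas 1 and 2, the right side of $(*)$ is the same for $D$ and $E$. Hence they generate the same distributions.

Suppose the patterns differ. By Lemma 1 we may assume that some set $S$ has a head $v$ in $D$ and none in $E$. Name two values of each variable 0 and 1. Let the variables other than $v$ be independent fair bits, and let $v$ be the sum modulo 2 of those in $S-v$. Then $D$ generates this distribution $P$, which is uniform on the $2^{n-1}$ bit vectors having even sum over $S$.

Now evaluate $(*)$ for $E$. A variable outside $S$ is a fair bit independent of all the others. The family of a variable in $S$ omits some member of $S$, and so consists of independent fair bits. Every factor therefore equals $1/2$. The product is $2^{-n}$ while $P(x)=2^{1-n}$, so $E$ does not generate $P$. □

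This completes the proof, with no result quoted and no assumption that $P$ is positive. The theorem is also often stated in terms of d-separation, and two standard facts about a single dag translate it into that language.

- A d-separation holds in $D$ if and only if the corresponding independence holds in every distribution on binary variables that $D$ generates [Meek 95].
- On arbitrary standard Borel ranges, with kernels in place of tables, $D$ generates $P$ if and only if every d-separation of $D$ is an independence of $P$ [Pearl 88], [Lauritzen et al 90].

**Corollary 1** *Two dags have the same pattern if and only if they have the same d-separations. Moreover, Theorem 1 holds on arbitrary standard Borel ranges with at least two values each.*

**Proof:** Equal patterns give equal d-separations, by Theorem 1 and the first fact. Equal d-separations give equivalence on any ranges, by the second. Equivalence gives equal patterns by the parity distribution, which uses only two values of each variable. □

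## 3 Unseparable Sets of Embedded Causal Models

An *embedded* model is a dag in which only some variables are observable. Verma and Pearl define its pattern by linking two observables when no set of observables d-separates them. Arrowheads are placed at a common neighbor of two non-adjacent nodes when it lies in none of their separating sets, and further arrowheads are deduced from these. Their Theorem 2 asserts that this pattern characterizes equivalence.

That assertion is false. The following example, with $\alpha$ and $\beta$ hidden, is adapted from [Ali et al 09, Figure 4].

$$D_1:\quad a\to b\to d,\qquad b\leftarrow\alpha\to c,\qquad c\to d$$

$$D_2:\quad a\to b\to d,\qquad b\leftarrow\alpha\to c,\qquad c\leftarrow\beta\to d$$

Figure 2: Inequivalent embedded models with the same pattern.

In both models the only separable pairs are $ac$ and $ad$, and only the empty set separates $a$ from $c$. The only set separating $a$ from $d$ is $bc$ in $D_1$ and $b$ in $D_2$. Since $b$ is the only neighbor of $a$, the patterns coincide. Yet $D_2$ forces $a$ and $d$ to be independent given $b$, and $D_1$ does not: take $a$ and $\alpha$ to be fair bits, $b=a+\alpha$ modulo 2, and $d=c=\alpha$.

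A correct criterion is obtained by generalizing headed sets.

**Definition 2** *(Unseparable Set) A set $S$ of observables is separable if two of its members, $a$ and $b$, are separated by a set of observables containing $S-ab$. Otherwise it is unseparable.*

When nothing is hidden, the unseparable sets are the headed sets. In Figure 2, $acd$ is separable in $D_1$ but not in $D_2$. Theorem 2 below says that the unseparable pairs and triples determine all the observable d-separations. This statement is due to [Hu and Evans 20], who deduce it from the equivalence theorem of [Spirtes and Richardson 97]. Other criteria appear in [Zhao et al 05], [Ali et al 09] and [Meek and Sadeghi 26]. The proof given here assumes none of them. It uses only the standard representation of a single embedded model, which we now recall.

An *ancestral graph* has at most one link, $\to$ or $\leftrightarrow$, between any two nodes, and no link has an arrowhead at an ancestor of its other end. A path is *active* given $Z$ if its head-to-head nodes are ancestors of $Z$ and its other interior nodes lie outside $Z$. (Every node is its own ancestor.) A set $Z$ *separates* two nodes outside it if no path between them is active given $Z$. The graph is *maximal* if every non-adjacent pair is separated by some set. A *sink* is a node without children, and $G[W]$ is the subgraph of $G$ induced on $W$.

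A *collider path* is a path whose interior nodes, if any, are all head-to-head. Its ends are said to be *joined*. If two distinct nodes both have collider paths ending in arrowheads at the same node, then they are joined: concatenate the paths and cut out any loops.

Two results are quoted from [Richardson and Spirtes 02, Sections 3 and 4].

**(A)** For every embedded model there is a maximal ancestral graph on the observables whose separations are exactly the d-separations among the observables.

**(B)** In an ancestral graph $G$, let $A$ be the set of ancestors of $abZ$. Then $Z$ fails to separate $a$ from $b$ if and only if there is a *chain* from $a$ to $b$: a sequence of distinct nodes of $A-Z$ in which consecutive terms are joined in $G[A]$.

Two consequences will be used. The first follows from the definition of an active path, and the second from (B).

**(C)** If $Z$ separates $a,b\in W$ in $G$, then $Z\cap W$ separates them in $G[W]$. In particular, induced subgraphs of maximal graphs are maximal.

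**(D)** If $Z$ separates $a$ from $b$, then so does the set of those members of $Z$ that are ancestors of $ab$.

For the rest of the section, $G$ and $H$ are maximal ancestral graphs with the same unseparable pairs and triples. In particular, they have the same adjacencies. Say that they *agree on* $W$ if $G[W]$ and $H[W]$ have the same separations. These subgraphs then have the same joined pairs, because by (B) two nodes $a,b$ are joined exactly when $W-ab$ fails to separate them.

The next two lemmas show that a sink of one graph can be bypassed in the other. Both assume that $G$ and $H$ agree on every proper subset of $W$, and that $v$ is a sink of $H[W]$.

**Lemma 3** *Let $c$ be a child of $v$ in $G[W]$. If $y,q_1,\dots,q_k,v$ is a collider path in $G[W-c]$, with $k\ge0$, and every $q_i$ is a parent of $c$ in $G$, then $y$ is adjacent to $c$.*

**Proof:** Suppose not, and put $Q=\{q_1,\dots,q_k\}$ and $T=Q\cup yvc$. Some set separates $y$ from $c$ in $G$. Any such set contains $Q$ and $v$, for otherwise we could follow the path from $y$ to the first of these nodes that is omitted and then step to $c$, obtaining an active path. Hence $yvc$ is separable in $G$.

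The same argument shows that $Q$ is the only set separating $y$ from $c$ in $G[T-v]$, and so also in $H[T-v]$. By (D), every node of $Q$ is an ancestor of $yc$ in $H$.

Next, $y$ and $v$ are joined in $G[T-c]$, hence in $H[T-c]$. Since $v$ is a sink of $H[W]$ and is adjacent to $c$, any two of $y,v,c$ are joined in $H[T]$. All of $T$ consists of ancestors of $yvc$ in $H$, so (B) makes $yvc$ unseparable in $H$. This is a contradiction. □

**Lemma 4** *Suppose $v$ has a child in $G[W]$. Then:*

*(1) in $G[W]$, every parent of $v$ is a parent of every child of $v$;*

*(2) any two nodes joined to $v$ in $G[W]$ are joined to each other in $G[W-v]$.*

**Proof:** For (1), the parent and the child are adjacent by Lemma 3 with $k=0$, and the ancestral property fixes the direction.

For (2), work in $G[W]$ and choose a child $c$ of $v$ that is not a parent of another child of $v$. It suffices to show that every $x\ne c$ joined to $v$ has a collider path that avoids $v$ and ends in an arrowhead at $c$.

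Take a collider path from $x$ to $v$. If it passes through $c$, stop there. Otherwise move back along it from $v$, and let $y$ be the first node that either equals $x$ or is not a parent of $c$. By Lemma 3, $y$ is adjacent to $c$.

This link cannot be $c\to y$. If $y$ is a child of $v$, that is excluded by the choice of $c$. If not, the link from $y$ to the next node toward $v$ has an arrowhead at a parent of $c$, and the ancestral property excludes it.

If $y=x$, the link to $c$ is the required path. If $y\ne x$, the link is $y\leftrightarrow c$, and we append it to the portion of the path from $x$ to $y$. □

**Theorem 2** *Two embedded models over the same observables have the same d-separations among the observables if and only if they have the same unseparable pairs and triples.*

**Proof:** Necessity is immediate from Definition 2. For sufficiency, represent the models by $G$ and $H$ using (A). We show by induction that they agree on every set $W$, so assume that they agree on its proper subsets.

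*Step 1: $G[W]$ and $H[W]$ have the same joined pairs.* By symmetry it suffices to consider $a$ and $b$ joined by a path in $H[W]$. If they are adjacent, or the path omits a node of $W$, then they are joined in $G[W]$.

Otherwise, some node of $W$ is not an ancestor of $ab$ in $H[W]$; if all were, (B) would leave $a$ and $b$ with no separating set. So some interior node $v$ of the path is a sink of $H[W]$. The two portions of the path on either side of $v$ lie in proper subsets of $W$, hence $a$ and $b$ are both joined to $v$ in $G[W]$. If $v$ is a sink there too, concatenate the two paths. If it is not, apply Lemma 4(2).

*Step 2: if $Z$ fails to separate $a$ from $b$ in $G[W]$, it fails in $H[W]$.* If it already fails in a proper induced subgraph of $G[W]$ containing $abZ$, the claim follows from the induction hypothesis and (C). By (B), we may therefore assume that all of $W$ consists of ancestors of $abZ$ in $G[W]$. Fix a chain from $a$ to $b$ in $G[W]$.

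If all of $W$ consists of ancestors of $abZ$ in $H[W]$ as well, then by Step 1 the same chain serves in $H[W]$.

Otherwise $H[W]$ has a sink $v$ outside $abZ$, and $v$ has a child in $G[W]$. By Lemma 4(1), all the other nodes remain ancestors of $abZ$ in $G[W-v]$. Drop $v$ from the chain if it occurs there. Any two consecutive terms are now either joined by a path avoiding $v$, or both joined to $v$. By Lemma 4(2), they are joined in $G[W-v]$ in either case. So $Z$ fails in the proper subgraph $G[W-v]$, and the claim follows.

Exchanging $G$ and $H$ in Step 2 completes the induction. □

Theorem 2 concerns independence only. Hidden variables can impose other constraints on the observed distribution, and no claim is made about those.

## 4 Applications to the Selection of Causal Models

A score used to select a dag from data should not distinguish between equivalent dags. [Chickering 95] verifies this for the usual scores by tracking them through covered reversals. The same conclusions can be read from Lemma 2, since the function $f$ there is arbitrary.

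Let $r_v$ be the number of values of $v$, and take $\log f(A)=\prod_{v\in A}r_v$. The logarithm of the product in Lemma 2 is then

$$\sum_v (r_v-1)\prod_{u\in pa(v)}r_u ,$$

the number of free parameters. Taking instead $f(A)=\prod_i\hat P(x^i_A)$, where the $x^i$ are the sample points and $\hat P$ is the sample frequency, gives the maximized likelihood. Both quantities, and any score built from them, therefore depend only on the pattern.

The exponentially many factors $\phi(S)$ never have to be computed. By Lemma 1, equivalence is decided by the headed sets of sizes two and three.

## Acknowledgement

Besides the debt to [Hemmecke et al 10], several devices are borrowed. The factors $\phi$ are the interaction terms familiar from the proof of the Hammersley–Clifford theorem in [Grimmett 73], and parity distributions are a standard source of examples. Induction on a sink of one of the two graphs is used for dags in [Kočka et al 01]. The first paragraph of the proof of Lemma 3 is the usual argument for discriminating paths [Ali et al 09]. The conclusion of that lemma is essentially the condition for a *removable* node in [Akbari et al 21], and Lemma 4 is a version of their result that such a node can be deleted. Comparing collider paths goes back to [Zhao et al 05].
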